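# The cost of bounds in centre-free resource allocation: a square-root commute-time law for quiet protocols

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An agent that reaches a bound stops absorbing resource but must keep relaying information. We determine, up to logarithmic factors, how much this slows resource allocation on every fixed connected undirected graph. The result concerns *quiet* protocols. These are differentiable at a nondegenerate optimum, and their messages there do not reveal which agents are at their bounds. The usual primal–dual, ADMM and active/passive switching methods are of this kind. Let $H$ be the largest commute time of a random walk on the graph, minimised over the edge weights. We prove that quiet protocols need $\tilde\Omega(\sqrt H)$ rounds, even with unlimited messages and even for projection onto a simplex. This is order $\sqrt n$ on the complete graph with $n$ nodes, where one round suffices without bounds. Conversely, we give a quiet protocol that broadcasts one scalar per round and reaches relative accuracy $\varepsilon$ in $O(\sqrt H\log(1/\varepsilon)\log(n/\varepsilon))$ rounds. This guarantee holds for all strongly convex costs of known modulus and all lower and upper bounds. It requires neither smoothness nor nondegeneracy.

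## 1. Introduction

Dispatching generators, loading chillers and sharing computing capacity all require a fixed amount of a resource to be divided among agents with private costs. Centre-free algorithms do this through exchanges between neighbours, which move resource towards smaller marginal costs (Ho, Servi, & Suri, 1980; Xiao & Boyd, 2006). For smooth, strongly convex costs without bounds, their speed is well understood (Doan & Olshevsky, 2017; Nedić, Olshevsky, & Shi, 2018).

Bounds change the problem, because the agents that are free to move need not form a connected graph. Obando, Quijano, and Rakoto-Ravalontsalama (2017) overcame this with *passive* nodes, which converge to their bounds while relaying a scalar price between the *active* ones. Their algorithm finds the passive set in up to $n$ outer iterations, in the manner of Bitran and Hax (1981), and assumes that each iteration runs for long enough. They proposed replacing the iterations by switching, and adding upper bounds. This raises the question studied here: how fast can any protocol of this kind be on a given network?

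Existing rates do not answer it. Several methods converge under local constraints (Chang, Hong, & Wang, 2015; Cherukuri & Cortés, 2015; Yi, Hong, & Liu, 2016), but their general guarantees are asymptotic or sublinear (Kim & Ahn, 2026; Nedić et al., 2018; Zhang, You, & Cai, 2020). Optimal algorithms are known for consensus problems (Scaman, Bach, Bubeck, Lee, & Massoulié, 2017) and for affine equality constraints (Yarmoshik et al., 2025, 2026). Those results do not cover an unknown passive set, and their spectral rates are proved optimal on suitably chosen graphs.

We answer the question for the quiet protocols defined in Section 3. For strongly convex costs with bounds, on every connected undirected graph $\mathcal G$, their optimal number of rounds is $\sqrt{H(\mathcal G)}$ up to factors polylogarithmic in $n/\varepsilon$ (Theorem 5.2). Here $H(\mathcal G)$ is the optimised commute time. Up to a logarithm, its square root equals

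$$\max\{r\sqrt{|U|}:\ |U|\ge2,\ \text{the nodes of }U\text{ are at mutual distance at least }r\}.$$

For costs of equal curvature without bounds, the diameter suffices. Bounds therefore cost at most logarithmic factors on rings and two-dimensional tori. They cost a power of $n$ on three-dimensional tori, expanders and complete graphs. The restriction to quiet protocols is essential: it excludes bisection, for example (see Section 7).

Both proofs build on earlier ideas. The speed limit starts by linearising at equilibrium, as Olshevsky and Tsitsiklis (2010) did for averaging. We then show that the linearised protocol yields a polynomial approximating the Boolean OR of the active/passive indicators, with monomials supported on walks. This lets us use the polynomial method (Beals et al., 2001; Nisan & Szegedy, 1994); see Arjevani and Shamir (2016) for polynomial arguments in optimisation. The resulting law parallels results on quantum search in graphs (Aaronson & Ambainis, 2005; Belovs, 2013; Szegedy, 2004).

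The algorithm uses dual consensus ADMM (Chang et al., 2015) to take proximal steps (Rockafellar, 1976) on the price. Geometric parameter schedules are classical (Goffin, 1977; Peaceman & Rachford, 1955). Our contribution on this side is a schedule, fixed in advance, that attains the commute-time rate on all these problems at once.

Section 2 collects the graph estimates, and Section 3 states the problem. Section 4 presents the algorithm. Section 5 proves the speed limit and compares methods. Applications, discussion and conclusions follow in Sections 6–8.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. We write $\chi_i$ for the $i$th unit vector, $\mathbb 1$ for the all-ones vector, and $\|y\|_A^2=y^TAy$.

A *weighting* assigns numbers $w_{ij}=w_{ji}\ge0$ to the edges, so that the edges of positive weight connect all nodes. We put $d_i=\sum_jw_{ij}$ and normalise $\sum_id_i=1$. Define

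$$D=\operatorname{diag}(d),\qquad L=D-[w_{ij}],\qquad Q=D+[w_{ij}].$$

The matrices $L$ and $Q$ are positive semidefinite, and $L+Q=2D$. With $L^+$ the pseudoinverse of $L$, let

$$H_w=\max_{i,j}\|\chi_i-\chi_j\|_{L^+}^2,\qquad H(\mathcal G)=\inf_wH_w .$$

For unnormalised weights, $H_w$ is twice the total edge weight times the largest effective resistance. This is the largest commute time of the weighted random walk (Chandra et al., 1996).

**Lemma 2.1:** *For all $y\in\mathbb R^n$ and all $h\in\mathbb R^n$ with $\mathbb 1^Th=0$:*

- *(a) $\|y\|_\infty\le\|y\|_D+\sqrt{H_w}\,\|y\|_L$;*
- *(b) $\|h\|_{L^+}\le\frac12\sqrt{H_w}\,\|h\|_1$;*
- *(c) $\|y\|_Q\le\sqrt2\|y\|_\infty$, $\ \|Dy\|_1\le\|y\|_D$, and $\|Qy\|_1\le\sqrt2\|y\|_Q$.*

**Proof:** Cauchy–Schwarz gives $|y_i-y_j|\le\|\chi_i-\chi_j\|_{L^+}\|y\|_L$. Some $j$ has $|y_j|\le\|y\|_D$, which proves (a). The vector $h$ is a non-negative combination of vectors $\chi_i-\chi_j$ with total coefficient $\|h\|_1/2$, which proves (b). The first inequality in (c) follows from $Q\preceq2D$. For the other two, apply Cauchy–Schwarz to $\sigma^TDy$ and $\sigma^TQy$ with $\sigma\in\{\pm1\}^n$. ∎

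A set of nodes is *$r$-separated* if its elements are at mutual graph distance at least $r$. Define

$$\Lambda(\mathcal G)=\max\{r\sqrt{|U|}:\ r\in\mathbb N,\ U\text{ is $r$-separated},\ |U|\ge2\}.$$

Taking all nodes, or a diametral pair, shows that $\Lambda\ge\max\{\sqrt n,\operatorname{diam}\mathcal G\}$.

**Lemma 2.2:** $\ \Lambda/\sqrt2\le\sqrt{H(\mathcal G)}\le4\Lambda\log_2(2\operatorname{diam}\mathcal G)$.

**Proof:** Let $U$ be $r$-separated with $|U|\ge2$. For $k\in U$, put $f_k(i)=\max\{r/2-\operatorname{dist}(i,k),0\}$. These functions are 1-Lipschitz and have disjoint supports. If an edge $ij$ joins the supports of $f_k$ and $f_{k'}$ with $k\ne k'$, then $f_k(i)+f_{k'}(j)\le1$. Thus $\sum_k(f_k(i)-f_k(j))^2\le1$ on every edge.

Each $f_k$ takes the values $0$ and $r/2$, and the total edge weight is $1/2$. Hence, for every weighting,

$$|U|r^2/4\le H_w\sum_k\|f_k\|_L^2\le H_w/2 .$$

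For the second inequality we use a chaining construction. Let $m=\lfloor\log_2\operatorname{diam}\mathcal G\rfloor+1$. For $0\le k\le m$, let $U_k$ be a maximal $2^k$-separated set. Then $U_0=\mathcal V$, and $U_m$ is a single node.

For $k<m$, join each node of $U_k$ to $U_{k+1}$ by a shortest path. By maximality, this path has fewer than $2^{k+1}$ edges. Add weight $|U_k|^{-1/2}$ to each of its edges.

Put $\Sigma=\sum_{k<m}2^k\sqrt{|U_k|}$, so that $\Sigma\le m\Lambda$. The total weight is at most $2\Sigma$. Every node is joined to $U_m$ by a path of resistance at most $2\Sigma$, so all effective resistances are at most $4\Sigma$. After normalisation, $H_w\le16\Sigma^2$. ∎

## 3. Problem statement

We consider

$$\min_x\sum_{i=1}^n\phi_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=X,\qquad l_i\le x_i\le u_i. \tag{1}$$

Each $\phi_i:\mathbb R\to\mathbb R$ is $\mu$-strongly convex and need not be differentiable. The bounds may be infinite or equal, and the problem is assumed feasible. Agent $i$ knows $\mu$, its private datum $\omega_i=(\phi_i,l_i,u_i)$, and a share $b_i$, where $\sum_ib_i=X$. The shares need not respect the bounds.

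The best response to a price $p$, and the resulting imbalance, are

$$s_i(p)=\arg\min_{l_i\le x\le u_i}\{\phi_i(x)-px\},\qquad g(p)=\sum_is_i(p)-X .$$

The function $s_i$ is continuous and non-decreasing, and it takes every value allowed by the bounds. Strong convexity gives

$$(s_i(p)-s_i(p'))(p-p')\ge\mu\,(s_i(p)-s_i(p'))^2. \tag{2}$$

Let $\lambda^*$ be the zero of $g$ of least absolute value. The solution of (1) is $x^*=s(\lambda^*)$, where $s(p)=[s_1(p),\dots,s_n(p)]^T$. All best responses move in the same direction, so

$$\|s(p)-x^*\|_1=|g(p)|. \tag{3}$$

The initial guesses are the allocation $b$ and the price $0$. Any other common price can be absorbed into the costs. We measure the initial error by

$$E_0=\|b-x^*\|_1+|\lambda^*|/\mu,$$

and seek an allocation with $\|x-x^*\|_1\le\varepsilon E_0$.

A *protocol* runs for $T$ synchronous rounds. In each round, agent $i$ sends each neighbour a real vector of any prescribed dimension. After round $T$, it outputs $x_i$. Messages and outputs are functions of $\omega_i$, $b_i$ and all messages that the agent has already received. These functions may depend on the graph, the agent and the round.

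To define quietness, take $\mu=1$ and two kinds of agent:

$$\omega^1=\big(\tfrac12x^2,\,-1,\,\infty\big),\qquad\omega^0=\big(\tfrac12(x+1)^2,\,0,\,\infty\big).$$

At price zero, both choose $x=0$. The first is active. The second is passive, with a positive multiplier.

For nonzero $z\in\{0,1\}^n$ and $0\le\eta\le1$, the *test problem* $(z,\eta)$ has $\omega_i=\omega^{z_i}$ and $b_i=\eta/n$. With $|z|=\sum_iz_i$, it satisfies

$$x^*=\eta z/|z|,\qquad\lambda^*=\eta/|z|,\qquad E_0\le3\eta. \tag{4}$$

It describes a network at its optimum that receives $\eta$ additional units of resource.

**Definition 3.1:** A protocol is *quiet* if:

- **(Q1)** on the test problems $(z,0)$, the messages do not depend on $z$;
- **(Q2)** for both kinds of agent, the message and output functions are differentiable in the share and the received messages, at the values these take in (Q1).

Nothing is required away from this equilibrium.

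Dual consensus ADMM, dual gradient tracking and fixed-step projected primal–dual methods are quiet when started at the equilibrium. Their messages are prices and imbalance estimates, which vanish there, and their projections are locally affine. Fixed-step implementations of the dynamics of Obando et al. (2017) are also quiet when started in this way. This remains true under any switching rule that leaves the modes unchanged near this equilibrium.

## 4. Centre-free resource allocation algorithm

### 4.1 Resource allocation at a fixed gain

Fix a weighting and an integer $\tau\ge\sqrt{H_w}$. A *stage* takes shares $b$ with $\mathbb 1^Tb=X$, anchor prices $a\in\mathbb R^n$, and a gain $\theta>0$. Put

$$\beta=\tau\theta,\qquad\alpha_i=(\theta+2\beta)d_i,\qquad N=400\tau .$$

Starting from $y^0=a$ and $v^0=b$, agent $i$ performs the following steps for $t=0,\dots,N-1$:

$$\zeta_i^t=v_i^t+\theta d_ia_i+\beta\sum_jw_{ij}(y_i^t+y_j^t), \tag{5a}$$

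$$x_i^{t+1}=\arg\min_{l_i\le x\le u_i}\Big\{\phi_i(x)+\frac{(x-\zeta_i^t)^2}{2\alpha_i}\Big\},\qquad y_i^{t+1}=\frac{\zeta_i^t-x_i^{t+1}}{\alpha_i}, \tag{5b}$$

$$v_i^{t+1}=v_i^t+\beta\sum_jw_{ij}(y_j^{t+1}-y_i^{t+1}). \tag{5c}$$

The stage returns the averages $\bar x,\bar y,\bar v$ over $t=1,\dots,N$.

The only message is $y_i^{t+1}$. For an active agent it is a marginal cost. For a passive agent it also includes the multiplier of the bound. Switching between the two modes takes place within (5b).

The optimality condition of (5b) is $x_i^{t+1}=s_i(y_i^{t+1})$. Using $2D-L=Q$, we can write (5) as

$$x^{t+1}+\theta D(y^{t+1}-a)+\beta Q(y^{t+1}-y^t)=v^{t+1},\qquad v^{t+1}=v^t-\beta Ly^{t+1}. \tag{6}$$

#### 4.1.1 Feasibility

**Lemma 4.1:** *Every $x^t$, and hence $\bar x$, respects the bounds. Every $v^t$, and hence $\bar v$, sums to $X$.*

**Proof:** Use (5b) for the first claim and $\mathbb 1^TL=0$ for the second. ∎

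#### 4.1.2 Equilibrium point

Let $q$ be the unique solution of

$$g(q)+\theta(q-d^Ta)=0, \tag{7}$$

and put $v^\circ=s(q)+\theta D(q\mathbb 1-a)$. Then $\mathbb 1^Tv^\circ=X$, and $(s(q),q\mathbb 1,v^\circ)$ is an equilibrium of (6).

Bounds can make $g$ flat, so an almost optimal allocation can have a price far from $\lambda^*$. We therefore compare the anchor with any price of small imbalance. The input $(b,a,\theta)$ is called *$E$-admissible* if, for some $p\in\mathbb R$,

$$\|b-x^*\|_1\le E,\qquad|g(p)|\le E/16,\qquad\theta\|a-p\mathbb 1\|_\infty\le E/16. \tag{8}$$

**Proposition 4.1:** *For an $E$-admissible input,*

$$|g(q)|\le E/16,\qquad\theta\|a-q\mathbb 1\|_\infty\le3E/16,\qquad\|v^\circ-x^*\|_1\le E/4 .$$

**Proof:** Suppose that $g(q)>E/16$. Then $q>p$ by monotonicity, and (7) gives

$$g(q)=\theta(d^Ta-q)<\theta(d^Ta-p)\le E/16,$$

a contradiction. The case $g(q)<-E/16$ is symmetric.

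Next, (8) gives $\theta\|a-(d^Ta)\mathbb 1\|_\infty\le2E/16$, and (7) gives $\theta|d^Ta-q|=|g(q)|$. Adding these proves the second inequality. Finally, (3) yields $\|v^\circ-x^*\|_1\le|g(q)|+\theta\|a-q\mathbb 1\|_\infty\le E/4$. ∎

#### 4.1.3 Convergence

**Proposition 4.2:** *For an $E$-admissible input:*

- *(i) $\theta\|\bar y-q\mathbb 1\|_\infty\le E/32$, and consequently $(b,\bar y,2\theta)$ is $E$-admissible;*
- *(ii) if $\theta\ge n/\mu$, then $\|\bar x-x^*\|_1\le E/2$ and $\|\bar v-x^*\|_1\le E/2$.*

**Proof:** In the error coordinates $e^t=y^t-q\mathbb 1$ and $h^t=v^t-v^\circ$, Equation (6) becomes

$$x^{t+1}-s(q)+\theta De^{t+1}+\beta Q(e^{t+1}-e^t)=h^{t+1},\qquad h^{t+1}=h^t-\beta Le^{t+1}. \tag{9}$$

We use a discrete counterpart of the inverse-Laplacian Lyapunov function of Obando et al. (2017):

$$V^t=\frac1{2\beta}\|h^t\|_{L^+}^2+\frac\beta2\|e^t\|_Q^2 .$$

Since $\mathbb 1^Th^{t+1}=0$,

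$$(h^{t+1})^Te^{t+1}=\frac1\beta(h^{t+1})^TL^+(h^t-h^{t+1})\le\frac1{2\beta}\big(\|h^t\|_{L^+}^2-\|h^{t+1}\|_{L^+}^2\big).$$

Also, $(e^{t+1})^TQ(e^{t+1}-e^t)\ge\frac12(\|e^{t+1}\|_Q^2-\|e^t\|_Q^2)$. Multiplying the first equation in (9) by $e^{t+1}$ and using (2) therefore gives

$$\mu\|x^{t+1}-s(q)\|_2^2+\theta\|e^{t+1}\|_D^2\le V^t-V^{t+1}. \tag{10}$$

By Proposition 4.1, $\|h^0\|_1\le5E/4$ and $\theta\|e^0\|_\infty\le3E/16$. Lemma 2.1(b,c) then yields

$$V^0\le\frac\tau\theta\Big(\frac{\|h^0\|_1^2}8+\theta^2\|e^0\|_\infty^2\Big)\le\frac{59}{256}\,\frac{\tau E^2}\theta\le\frac{\tau E^2}{4\theta}.$$

Sum (10), divide by $N=400\tau$, and apply Jensen's inequality. This gives

$$\theta\|\bar e\|_D\le\frac E{40},\qquad\|\bar x-s(q)\|_1\le\sqrt{\frac n{\mu\theta}}\;\frac E{40}. \tag{11}$$

Moreover, $V^t\le V^0$ implies

$$\|h^t\|_{L^+}\le\tau E,\qquad\theta\|e^t\|_Q\le E/\sqrt2. \tag{12}$$

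Summing the second equation in (9) gives $\beta NL\bar e=h^0-h^N$. Hence

$$\|\bar e\|_L=\|L\bar e\|_{L^+}\le\frac{2\tau E}{\beta N}=\frac E{200\tau\theta}.$$

By Lemma 2.1(a), $\theta\|\bar e\|_\infty\le E/40+E/200\le E/32$. Taking $p=q$ in (8) completes the proof of (i).

For (ii), average the first equation in (9):

$$\bar v-v^\circ=\bar x-s(q)+\theta D\bar e+\frac\theta{400}Q(e^N-e^0).$$

By (11), (12) and Lemma 2.1(c), the right-hand side has 1-norm at most $E/40+E/40+E/200$. Adding $\|v^\circ-x^*\|_1\le E/4$ proves the claim for $\bar v$. Finally, (3) and (11) give $\|\bar x-x^*\|_1\le E/40+E/16$. ∎

### 4.2 Optimal resource allocation with lower and upper bounds

The appropriate gain depends on the number and curvature of the active agents, which nobody knows. Proposition 4.2(i) lets us pass through all candidate gains in increasing order without losing admissibility.

**Algorithm 1:** Resource allocation by gain sweeps

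**Input:** Problem (1), shares $b$, a weighting, an integer $\tau\ge\sqrt{H_w}$, and a number of sweeps $K$.

1. For $k=1,\dots,K$:
   1. Set $a\leftarrow0$.
   2. For $j=-k-3,\dots,\lceil\log_2n\rceil$, run a stage with input $(b,a,2^j/\mu)$ and set $a\leftarrow\bar y$.
   3. Set $b\leftarrow\bar v$, using the last stage.
2. Return $\bar x$ and $\bar v$ from the last stage.

Each agent obtains its neighbours' new anchors by averaging messages that it has already received. No further communication is needed.

**Theorem 4.1:** *For every feasible problem (1) with $\mu$-strongly convex costs, Algorithm 1 uses at most*

$$400\,\tau K\big(K+4+\lceil\log_2n\rceil\big)$$

*rounds, with one scalar broadcast per agent and round. Both outputs are within $2^{-K}E_0$ of $x^*$ in the 1-norm. The vector $\bar x$ respects the bounds, and $\bar v$ sums to $X$. With output $\bar x$, the algorithm is quiet.*

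**Proof:** Suppose that sweep $k$ begins with $\|b-x^*\|_1\le E:=2^{1-k}E_0$. This holds for $k=1$. The first input of the sweep is $E$-admissible with $p=\lambda^*$, because $2^{-k-3}|\lambda^*|/\mu\le E/16$.

By Proposition 4.2(i), all inputs of the sweep are $E$-admissible. The last gain is at least $n/\mu$, so Proposition 4.2(ii) places $\bar x$ and $\bar v$ within $E/2$ of $x^*$. This completes the induction.

Sweep $k$ has $k+4+\lceil\log_2n\rceil$ stages, which gives the round count. The feasibility claims follow from Lemma 4.1.

On a test problem with $\eta=0$, all messages vanish. Near $\zeta_i=0$, step (5b) gives $x_i=\zeta_i/(1+\alpha_i)$ for $\omega^1$ and $x_i=0$ for $\omega^0$. All other operations are linear, so (Q1) and (Q2) hold. ∎

**Remark 4.1:** The proof of Lemma 2.2 constructs nearly optimal weights from the graph. If the agents know only $n$, they can use weights proportional to $1/\min\{\deg i,\deg j\}$ (Abdullah, Cooper, & Draief, 2015), computing the normalising sum once beforehand. Before normalisation these weights total at most $n$. A shortest path has resistance at most the sum of its degrees, which is at most $3n$. Hence $H_w\le6n^2$, and $\tau=3n$ is valid on every connected graph.

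If one agent is safely active, a periodic schedule gives geometric convergence.

**Corollary 4.1:** *Suppose that some agent $i$ has an $M$-Lipschitz marginal cost, and that $x_i^*$ is more than $E_0/16$ away from both of its bounds. Set $a\leftarrow0$ only in the first sweep, and start every sweep at $j=-\lceil\log_2(16M/\mu)\rceil$. Then the error bound of Theorem 4.1 holds with $O(\tau\log(nM/\mu))$ rounds per sweep.*

**Proof:** The first gain satisfies $\theta_0\le1/(16M)$, and $M\ge\mu$. So the first input is $E_0$-admissible.

A sweep at level $E\le E_0$ ends with $|g(q)|\le E/16$ and $\|\bar y-q\mathbb 1\|_\infty\le\mu E/32$. By (3), $s_i(q)$ lies strictly between its bounds, so $|q-\lambda^*|\le ME/16$. Thus $\theta_0\|\bar y-\lambda^*\mathbb 1\|_\infty\le E/32$, and the next input is $(E/2)$-admissible. ∎

## 5. Speed limit and comparison

### 5.1 Polynomials supported on walks

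Let $\mathcal P_i(t)$ be the span of those monomials in $z_1,\dots,z_n$ whose variables all lie on a single walk that has at most $t$ edges and ends at $i$. This space contains the constants and is closed under multiplication by $z_i$. It also contains $\mathcal P_j(t-1)$ for every neighbour $j$ of $i$.

**Lemma 5.1:** *Suppose that $p_i\in\mathcal P_i(T)$ for all $i$, and that*

$$\sum_{i:\,z_i=1}\big|p_i(z)-1/|z|\big|\le1/4\quad\text{for all nonzero }z\in\{0,1\}^n. \tag{13}$$

*Then $T\ge\Lambda(\mathcal G)/3$.*

**Proof:** Let $U$ be $r$-separated with $|U|\ge2$. In $\sum_iz_ip_i(z)$, set the variables outside $U$ to zero and reduce using $z_i^2=z_i$. Call the resulting multilinear polynomial $P$. A walk with at most $T$ edges visits at most $\lfloor T/r\rfloor+1$ distinct nodes of $U$. Hence

$$\deg P\le k:=\lfloor T/r\rfloor+1 .$$

We have $P(0)=0$, and (13) gives $|P(z)-1|\le1/4$ at every other Boolean point.

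Let $f(\pi)=P(\pi,\dots,\pi)$. For $\pi\in[0,1]$, this is the expectation of $P$ at independent Bernoulli($\pi$) variables. So $0\le f\le5/4$ on $[0,1]$. In addition,

$$f'(0)=\sum_{i\in U}P(\chi_i)\ge\tfrac34|U| .$$

Markov's inequality for polynomials states that a polynomial of degree at most $k$ mapping $[0,1]$ into $[0,B]$ has derivative at most $Bk^2$ in absolute value there. Therefore $k^2\ge3|U|/5>1$, and so $k\ge2$. It follows that

$$T\ge r(k-1)\ge rk/2\ge r\sqrt{|U|}/3 .$$

Maximising over $r$ and $U$ finishes the proof. ∎

### 5.2 Quiet protocols

**Theorem 5.1:** *Suppose that a quiet protocol with $T$ rounds achieves $\|x-x^*\|_1\le\eta/4$ on every test problem $(z,\eta)$ with $\eta\ge0$ sufficiently small. Then $T\ge\Lambda(\mathcal G)/3$.*

**Proof:** By (Q1), (Q2) and the chain rule, all messages and outputs have right derivatives with respect to $\eta$ at $0$. The derivative of a message or output of agent $i$ is a Jacobian applied to $1/n$ and to the derivatives of the messages that $i$ has received.

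By (Q1), this Jacobian is evaluated at a point that does not depend on $z$. It therefore depends only on the kind of agent $i$, and has the form $J^0+z_i(J^1-J^0)$.

By induction, each component of the derivative of a message sent by $i$ in round $t$ is given by a polynomial in $\mathcal P_i(t-1)$. Likewise, the derivative of the output $x_i$ is given by some $p_i\in\mathcal P_i(T)$.

At $\eta=0$, the assumed accuracy forces $x=0$. Divide the accuracy inequality by $\eta$, use (4), and let $\eta\downarrow0$. This gives (13), so Lemma 5.1 applies. ∎

Let $T^*(\mathcal G,\varepsilon)$ be the least number of rounds in which a quiet protocol achieves $\|x-x^*\|_1\le\varepsilon E_0$ on all feasible problems (1) with $\mu=1$. We can now state the main result.

**Theorem 5.2:** *Let $\mathcal G$ be any connected undirected graph with $n\ge2$ nodes. Let $0<\varepsilon\le1/12$ and $K=\lceil\log_2(1/\varepsilon)\rceil$. Then*

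$$\frac{\sqrt{H(\mathcal G)}}{12\log_2(2\operatorname{diam}\mathcal G)}\le\frac{\Lambda(\mathcal G)}3\le T^*(\mathcal G,\varepsilon)\le800\sqrt{H(\mathcal G)}\;K\big(K+4+\lceil\log_2n\rceil\big).$$

*The speed limit allows messages of any dimension and uses only unit-curvature quadratic costs with lower bounds. The last inequality is achieved with scalar broadcasts.*

**Proof:** The first inequality is Lemma 2.2. The second follows from Theorem 5.1, since $\varepsilon E_0\le\eta/4$ by (4). For the third, take $\tau=\lfloor\sqrt{H(\mathcal G)}\rfloor+1\le2\sqrt{H(\mathcal G)}$. Some weighting has $\sqrt{H_w}\le\tau$, so Theorem 4.1 applies. ∎

**Remark 5.1:** Randomisation does not help. Suppose that a quiet $T$-round protocol is drawn independently of the problem, and that the accuracy in Theorem 5.1 holds in expectation. By Fatou's lemma, the expectations of the functions $z_ip_i(z)$ on $\{0,1\}^n$ satisfy (13). They are again given by polynomials in $\mathcal P_i(T)$.

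**Remark 5.2:** Suppose that at least $m\le n/2$ agents are promised to be active. Divide the nodes into $\lfloor n/m\rfloor$ blocks of size at least $m$, and use one variable per block. The same proof with $r=1$ gives $T\ge\sqrt{\lfloor n/m\rfloor}/3$.

### 5.3 Linear-span methods

With many resources, the speed limit also holds in the linear-span model of decentralised optimisation (Scaman et al., 2017), without (Q1) or (Q2).

In this model, each agent holds a subspace that initially is spanned by its vector of shares. At no cost, it may enlarge the subspace using its own gradient, projection, proximal and best-response maps. A round adds its neighbours' subspaces. The output is any vector in the agent's subspace, so scalar coefficients may be chosen with full knowledge of the problem.

**Corollary 5.1:** *For every connected graph there is a problem with $2^n-1$ resources, unit budgets, costs $\frac12\|x_i\|_2^2$ and box constraints with the following property. A linear-span method needs at least $\Lambda(\mathcal G)/3$ rounds to allocate every resource with 1-norm error at most $1/4$.*

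**Proof:** Index the resources by the nonzero $z\in\{0,1\}^n$, and let all shares be $1/n$. Agent $i$ is unconstrained in resource $z$ if $z_i=1$. Otherwise both of its bounds are zero.

View vectors as functions of $z$. Each local map then multiplies by a scalar or by a scalar multiple of $z_i$. After $T$ rounds, the output of agent $i$ is therefore given by a polynomial in $\mathcal P_i(T)$. The required accuracy implies (13). ∎

Algorithm 1, applied to all resources at once, is a linear-span method because its coefficients do not depend on the resource. The square-root law therefore also holds in this model for costs that are separable across resources.

### 5.4 Comparison

Setting $\theta=0$ in (5) and keeping $\beta$ constant gives ordinary dual consensus ADMM, a time-invariant switched protocol. On some graphs it is polynomially slower than Algorithm 1, however $\beta$ is chosen.

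**Proposition 5.1:** *Let $\mathcal G$ be regular with $n\ge32$ and equal weights, and let $\gamma$ be the smallest positive eigenvalue of $nL$. Take $\theta=0$ and any $\beta>0$. Then on some test problem $(z,0)$, iteration (5) has a trajectory with $\mathbb 1^Tv^t=0$ whose allocation error is a nonzero multiple of $\rho^t$, where $\rho\ge1-4\sqrt{\gamma/n}$.*

**Proof:** Near equilibrium, $x^t=Zy^t$ with $Z=\operatorname{diag}(z)$. Define

$$B(\sigma)=\beta(\sigma^2Q+L)-\sigma Z .$$

If $B(\sigma)y=0$ with $\sigma>0$ and $y$ small, then $y^t=\rho^ty$ and $v^t=\rho^t\beta Ly/\sigma$ solve (6) with $\rho=1/(1+\sigma)$. Moreover, $Zy\ne0$ whenever $y\ne0$, because $\sigma^2Q+L$ is positive definite.

Put $R=\sqrt{n/\gamma}$, so that $R\ge4$. It suffices to make $B(\sigma)$ singular for some $0<\sigma\le4/R$.

If $\beta\le2R$, take $Z=I$. On an eigenvector for $\gamma$, the matrix $nB(\sigma)$ acts as the scalar $\beta(2-\gamma)\sigma^2+\beta\gamma-n\sigma$. This scalar is positive at $\sigma=0$. At $\sigma=4/R$, it is at most $(64-2n)/R\le0$.

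If $\beta>2R$, take $Z=\chi_1\chi_1^T$. For small $\sigma>0$, we have $\mathbb 1^TB(\sigma)\mathbb 1=2\beta\sigma^2-\sigma<0$. Splitting $y$ into its mean and the remainder gives $y_1^2\le2\|y\|_D^2+2R^2\|y\|_L^2$. Consequently,

$$\beta\,y^TB(1/\beta)y=2\|y\|_D^2+(\beta^2-1)\|y\|_L^2-y_1^2\ge0 .$$

The smallest eigenvalue of $B$ thus vanishes somewhere in $(0,1/\beta]$. ∎

Table 1 lists the resulting orders for unit-curvature quadratic costs $\frac12(x-\xi_i)^2$. Without bounds, flooding the numbers $b_i-\xi_i$ solves the problem by linear operations in $\operatorname{diam}\mathcal G$ rounds.

To evaluate $\Lambda$, note that the open balls of radius $r/2$ around an $r$-separated set are disjoint. Each contains at least $r/2$ nodes, so $\Lambda\le\sqrt{2n\operatorname{diam}\mathcal G}$. If each contains $\Omega(r^2)$ nodes, then $\Lambda=\Theta(\sqrt n)$.

**Table 1.** Orders of growth for unit-curvature costs.

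| Graph | No bounds: diameter | Bounds, best quiet protocol (up to logarithms): $\Lambda$ | Bounds, constant gain (at least): $\sqrt{n/\gamma}$ |
|---|---|---|---|
| Ring | $n$ | $n$ | $n^{3/2}$ |
| Two-dimensional torus | $n^{1/2}$ | $n^{1/2}$ | $n$ |
| Three-dimensional torus | $n^{1/3}$ | $n^{1/2}$ | $n^{5/6}$ |
| Regular bounded-degree expander | $\log n$ | $n^{1/2}$ | $n^{1/2}$ |
| Complete graph | $1$ | $n^{1/2}$ | $n^{1/2}$ |

If the active set $\mathcal V_a$ is known and the costs are smooth with condition number $\kappa$, the method of Yarmoshik et al. (2025) also applies. Its constraint condition number is then $n/|\mathcal V_a|$. Its worst-case guarantee is therefore $O(\sqrt{\kappa n/\gamma}\,\log(1/\varepsilon))$, which corresponds to the last column. Algorithm 1 improves the dependence on $n$ polynomially in the first three rows. It needs neither $\kappa$ nor the active set, at the price of one more logarithm.

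## 6. Applications

### 6.1 Load sharing with merely convex costs

Generators and chillers have two capacity limits, and their costs are often modelled as piecewise linear. Since Theorem 4.1 depends only logarithmically on the accuracy, regularising such costs is inexpensive.

**Corollary 6.1:** *Let the costs be convex and $C$-Lipschitz with $C>0$. Suppose that $0<W=\sum_i(u_i-l_i)<\infty$, that the agents know $C$ and $W$, and that $b$ respects the bounds. For $0<\varepsilon\le1/2$, a total of $O(\tau\log(1/\varepsilon)\log(n/\varepsilon))$ rounds gives an allocation within the bounds whose imbalance is at most $\varepsilon W$. Its cost exceeds the optimum by at most $2\varepsilon CW$.*

**Proof:** Add $\frac\mu2(x-b_i)^2$ to $\phi_i$, with $\mu=\varepsilon C/W$. Within the bounds, this changes the total cost by at most $\varepsilon CW/2$, and all marginal costs lie in $[-2C,2C]$. Thus $|\lambda^*|\le2C$ and $E_0\le3W/\varepsilon$.

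After $\lceil\log_2(3/\varepsilon^2)\rceil$ sweeps, $\bar x$ is within $\varepsilon W$ of the regularised optimum in the 1-norm. Both claims follow. ∎

### 6.2 Distributed computation of the Euclidean projection

Projection of a vector $\xi$ onto a simplex is problem (1) with $\phi_i(x)=\frac12(x-\xi_i)^2$, $l_i=0$ and $u_i=\infty$. Obando et al. (2017) use it to enforce a shared power limit in predictive control. Theorem 4.1 gives an explicit number of rounds for this task.

After the shift $x_i\mapsto x_i-l_i$, the test problem $(z,\eta)$ is the projection of $2z-\mathbb 1$ onto the simplex of total $|z|+\eta$. Theorem 5.1 therefore applies to updating a projection after a small change in the budget. In the worst case, a quiet protocol needs at least $\sqrt n/3$ rounds for this update, however many links are installed.

## 7. Discussion

The speed limit does not apply to all algorithms, and neither condition in Definition 3.1 can be dropped. Flooding the indicators $z_i$ solves the test problems in $\operatorname{diam}\mathcal G$ rounds, and violates only (Q1). Flooding them only when the shares are nonzero violates only (Q2).

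Practical methods outside the class include ratio consensus for quadratic costs (Domínguez-García, Cady, & Hadjicostis, 2012) and distributed bisection (Xing, Mou, Fu, & Lin, 2015). These can be faster than Algorithm 1. Theorem 5.1 shows that features of this kind are necessary. A protocol that beats $\Lambda/3$ must either transmit information about the active set while at rest, or be non-differentiable at the optimum.

Algorithm 1 handles upper bounds, makes no irreversible decision about the passive set, and has explicit stage lengths. It still requires a common clock, a fixed undirected graph and exact real arithmetic. Its two outputs satisfy the bounds and the budget separately, and each satisfies the other constraint up to the stated error. We have not optimised its constants or tested it numerically. The logarithmic gap in Theorem 5.2 remains open.

## 8. Conclusions

For strongly convex costs with bounds, on any connected undirected graph, quiet protocols need the square root of the optimised commute time in rounds, up to logarithmic factors. Longer messages, more memory and randomisation cannot overcome this limit. A scalar exchange of prices with a predetermined schedule of gains attains it. It remains to be seen whether a protocol with few states and no clock can do the same, and what replaces the commute time on directed or changing networks.
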